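# Vector duality and the number of mutual funds in mean–deviation portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** If short sales are allowed, two mutual funds generate the Markowitz efficient frontier of any market. We replace the standard deviation by a law invariant deviation measure $D$ that is continuous on some $L^p$, $p<\infty$, and ask how many funds are needed, in the worst market, to generate the frontier up to a factor $1+\varepsilon$ in risk. Unless $D$ is a multiple of the standard deviation, at least $c\,\varepsilon^{-\alpha}$ funds are needed for some $\alpha>1/3$. The proof constructs markets together with the solutions of their vector dual problems.

The exact exponent is characterized for Orlicz deviations whose loss function has curvature between two positive constants. For the variance plus $\gamma>0$ times the semivariance it equals $\bigl(3-\frac2\pi\arcsin\frac{\gamma}{\gamma+2}\bigr)^{-1}$. Among the measures satisfying $D(-X)\le C\,D(X)$, the exponents that occur form exactly the set $\{0\}\cup(1/3,1/2]$.

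## 1. Introduction

A market consists of $n$ securities whose returns $r_1,\dots,r_n$ belong to the space $L^p$, $1\le p<\infty$, over an atomless probability space. We write $\mu_i=\mathbb E r_i$ and $r(x)=\sum_i x_ir_i$. A portfolio $x\in\mathbb R^n$ is admissible if $\sum_i x_i=1$. Risk is measured as follows (cf. Rockafellar, Uryasev and Zabarankin (2006a)).

**Definition 1**
*A deviation measure is a continuous sublinear function $D:L^p\to[0,\infty)$ that depends only on the law of its argument and vanishes exactly on the constants.*

Continuity and law invariance are thus assumed throughout. Examples are the standard deviation $\sigma$, the mean absolute deviation, the semideviation and the deviation associated with conditional value-at-risk. The portfolio problem is

$$
(P)\qquad F(x)=\begin{pmatrix}-\mathbb E\,r(x)\\ D(r(x))\end{pmatrix}\to v\text{-}\min\quad\text{s.t.}\quad\sum_{i=1}^n x_i=1 .
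$$

An admissible $x$ is efficient if no admissible $x'$ satisfies $F(x')\le F(x)$ and $F(x')\ne F(x)$.

For $D=\sigma$ this is the problem of Markowitz (1952) with short sales. Its frontier is generated by two portfolios, however large $n$ may be (cf. Black (1972) and Merton (1972)). We want to know how much of this reduction survives for other measures, if a small loss is accepted.

**Definition 2**
*Admissible portfolios $x^1,\dots,x^k$ are $\varepsilon$-separating funds if for every admissible $x$ they have an affine combination $x'$ with*
$$
\mathbb E\,r(x')\ge\mathbb E\,r(x),\qquad D(r(x'))\le(1+\varepsilon)D(r(x)).
$$
*$N_D(\varepsilon)$ is the least $k$ such that every market, of any size, has $k$ such funds. The fund exponent of $D$ is*
$$
\alpha(D)=\limsup_{\varepsilon\to0}\frac{\log N_D(\varepsilon)}{\log(1/\varepsilon)} .
$$

One might expect a smooth measure close to $\sigma$ to need only a few funds, perhaps $\log(1/\varepsilon)$ of them. Our aim is to show that this never happens, and to determine what happens instead.

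* Every $D$ that is not a multiple of $\sigma$ satisfies $N_D(\varepsilon)\ge c\,\varepsilon^{-\alpha}$ for some $c>0$ and $\alpha>1/3$ (Theorem 2).
* For nonquadratic Orlicz deviations with curvature between two positive constants, $\alpha(D)$ is determined by an inequality for functions of one variable (Theorem 3).
* If $D^2$ is the variance plus $\gamma>0$ times the semivariance, then $1/\alpha(D)=3-\frac2\pi\arcsin\frac\gamma{\gamma+2}$ (Theorem 4).
* The exponents of the measures with $D(-X)\le C\,D(X)$ fill exactly $\{0\}\cup(1/3,1/2]$ (Theorem 5).

The lower bounds remain true under the restriction $x\ge0$, because the portfolios that cannot be matched are single securities. The upper bounds use short sales.

## 2. The dual problem

Let $q$ be conjugate to $p$ and put
$$
\mathcal Q=\{Y\in L^q:\ \mathbb E[YX]\le D(X)\text{ for all }X\in L^p\}.
$$
Every $Y\in\mathcal Q$ has mean zero. To $(P)$ we assign the problem

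$$
(P^*)\qquad G(Y,z)=\begin{pmatrix}z_1\\z_2\end{pmatrix}\to v\text{-}\max\quad\text{s.t.}\quad(Y,z)\in\mathcal B .
$$

Here $\mathcal B$ consists of those $(Y,z)\in\mathcal Q\times\mathbb R^2$ for which there are $\lambda_1,\lambda_2>0$ with
$$
\lambda_1(\mu_i+z_1)+\lambda_2\bigl(z_2-\mathbb E[Yr_i]\bigr)=0,\qquad i=1,\dots,n. \tag{1}
$$

This follows the vector dual that Wanka (1999) introduced for the Markowitz problem without short sales. His weak duality theorem rests on the Schwarz inequality, and the case of equality identifies the dual solution, up to sign and riskless positions, with the efficient portfolio itself. The dual restrictions then become linear in the portfolio. Where no sign restriction is active, this gives two funds. For other measures the optimal $Y$ is a nonlinear function of the portfolio return, and we shall quantify the effect of this nonlinearity. Duality and optimality conditions for deviation measures are treated by Rockafellar, Uryasev and Zabarankin (2006c) and by Boţ, Lorenz and Wanka (2009).

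Exact separation has a long history. Cass and Stiglitz (1970), Schachermayer, Sîrbu and Taflin (2009) and Dybvig and Liu (2018) study it for expected utility, and Ross (1978) describes the separating distributions. When a riskless security is available, positive homogeneity gives a master fund theorem for general deviation measures (cf. Rockafellar, Uryasev and Zabarankin (2006b) and Maier-Paape and Zhu (2018)). That argument does not apply when all securities are risky. Exact two fund separation is then closely related to the Blaschke–Kakutani characterization of Euclidean norms (cf. Kakutani (1939)).

On the quantitative side, the classical approximation of convex curves by polygons gives $O(\varepsilon^{-1/2})$ funds when $D(-X)\le C\,D(X)$ (Proposition 2). We know of no published lower bound valid for all measures other than the multiples of $\sigma$, and of no published exact exponent between $0$ and $1/2$.

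Our construction balances the harmonics that a monotone function produces from an oscillating argument. This idea comes from the theory of nonlinear resistors (cf. Page (1956)). The number $1/3$ is connected with the fact that $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $0\le s<3/2$ but not for $s\ge3/2$ (cf. Bourdaud and Meyer (1991), Oswald (1992) and Musina and Nazarov (2017)). For Theorem 4 we need a version of this fact with the optimal constant, which is proved in Lemma 3.

## 3. Weak duality and marginal functions

We begin with weak duality, in a form that displays the gap.

**Theorem 1**
*Let $x$ be admissible and let $(Y,z)\in\mathcal B$ with weights $\lambda$. Then*
$$
\lambda^T\bigl(F(x)-G(Y,z)\bigr)=\lambda_2\bigl(D(r(x))-\mathbb E[Y\,r(x)]\bigr)\ge0 . \tag{2}
$$
*In particular, $F(x)=G(Y,z)$ implies that $x$ is efficient.*

**Proof:** Multiply (1) by $x_i$, sum over $i$, and use $Y\in\mathcal Q$. ∎

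Membership in $\mathcal Q$ depends only on the law of $Y$. Indeed, for bounded $X$ the supremum of $\mathbb E[YX']$ over all $X'$ with the law of $X$ is the integral of the product of the two quantile functions (cf. Föllmer and Schied (2016), Section 4.5), and bounded $X$ suffice in the definition of $\mathcal Q$.

From now on $\zeta$ is a standard normal variable.

**Definition 3**
*A nondecreasing $\varphi:\mathbb R\to\mathbb R$ is a marginal function of $D$ if there is a variable $X_0=U+2\zeta$, with $U$ bounded, centred and independent of $\zeta$, such that*
$$
\varphi(X_0)\in\mathcal Q,\qquad \mathbb E[\varphi(X_0)X_0]=D(X_0). \tag{3}
$$

**Lemma 1**
*If $D$ is not a multiple of $\sigma$, it has a marginal function that is not affine.*

**Proof:** Let $X_0$ be as in Definition 3. By the Hahn–Banach theorem there is $Y\in\mathcal Q$ with $\mathbb E[YX_0]=D(X_0)$. Since $X_0$ has a positive density, there is a nondecreasing $\varphi$ such that $\varphi(X_0)$ has the law of $Y$. Then $\varphi(X_0)\in\mathcal Q$, and the rearrangement inequality $\mathbb E[\varphi(X_0)X_0]\ge\mathbb E[YX_0]$ gives (3).

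Suppose that all these functions are affine. Let $U$ have variance one, and put $X_\theta=U\cos\theta+\zeta\sin\theta$ for $0<\theta\le\pi/2$. Applying (3) to a positive multiple of $X_\theta$ shows that $D(X_\theta)X_\theta\in\mathcal Q$. Hence
$$
D(X_{\theta'})\ge D(X_\theta)\cos(\theta-\theta')\qquad\text{for all }\theta,\theta' .
$$
So $\log D(X_\theta)$ has derivative zero, and letting $\theta\to0$ gives $D(U)=D(\zeta)$. Thus $D=D(\zeta)\sigma$ on bounded variables, and by continuity everywhere. ∎

## 4. Lower bounds

For real $2\pi$-periodic functions with Fourier coefficients $f_m,g_m$ we write
$$
\langle f,g\rangle_\nu=\sum_{m\in\mathbb Z}|m|^\nu f_m\overline{g_m},\qquad\|f\|_\nu^2=\langle f,f\rangle_\nu .
$$
For $2<\nu<4$, Parseval's identity gives
$$
\|f\|_\nu^2=C_\nu\int_{-\pi}^{\pi}\int_{\mathbb R}\frac{|f'(s)-f'(t)|^2}{|s-t|^{\nu-1}}\,ds\,dt \tag{4}
$$
with a constant $C_\nu>0$. The same holds for functions with values in a Hilbert space. On the line we use $\hat a(\tau)=\int a(\xi)e^{-i\xi\tau}d\xi$.

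**Definition 4**
*An order $\nu\in(2,3]$ is active for a nondecreasing function $\varphi$ if some real trigonometric polynomial $h$ satisfies*
$$
\langle h,\varphi\circ h\rangle_\nu<0 . \tag{5}
$$
*The infimum of the active orders is denoted by $\nu(\varphi)$.*

If $\varphi$ is continuous, any smooth periodic $h$ may be used in (5), because its Fourier partial sums converge with all derivatives. The active orders do not change if $\varphi$ is composed on either side with an increasing affine function.

The following proposition is the central step.

**Proposition 1**
*Let $\nu$ be active for a marginal function $\varphi$ of $D$. Then there is $c>0$ such that for every $n\ge2$ some market of $n$ risky securities has the following properties.*

*i) Every security is an efficient portfolio.*

*ii) For any $k\le n/2$ funds there is an index $i$ such that each affine combination $x$ of the funds with $\mathbb E\,r(x)\ge\mu_i$ satisfies $D(r(x))\ge(1+cn^{-\nu})D(r_i)$.*

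*Consequently $N_D(\varepsilon)\ge c'\varepsilon^{-1/\nu}$ for some $c'>0$ and all $0<\varepsilon\le1$.*

**Proof:** Let $X_0$ belong to $\varphi$ and put $d=D(X_0)>0$. We shall couple copies $X_1,\dots,X_n$ of $X_0$ so that the matrix $\mathbb E[\varphi(X_i)X_j]$ has rank two. This will produce solutions of (1). All constants below are independent of $n$.

*Step 1: an oscillating component.* Let $h$ satisfy (5) and have degree $M$. Let $V$ be uniform on $[-\eta,\eta]$ and put $y(\theta)=\mathbb E\,\varphi(h(\theta)+V)$. As $\eta\to0$, the function $y$ tends boundedly to $\varphi\circ h$ outside a countable set. We can therefore fix $\eta$ so that
$$
\langle h,y\rangle_\nu=\sum_{m=1}^Mm^\nu p_m<0,\qquad p_m=2\operatorname{Re}(h_m\overline{y_m}).
$$

Let $\Phi$ be uniform on $[0,2\pi]$, and let $\Lambda$ have density $\frac\nu2|\xi|^{-1-\nu}$ on $|\xi|\ge1$, with $V,\Phi,\Lambda$ independent. Put
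$$
A_t=V+h(\Phi+\Lambda t).
$$
The law of $A_t$ does not depend on $t$, and it has a bounded density with compact support. Averaging over $V$ and $\Phi$ and using the symmetry of $\Lambda$, we get
$$
\mathbb E[\varphi(A_t)A_{t+\tau}]=\text{const}+\sum_{m=1}^Mp_m\,\mathbb E\cos(m\Lambda\tau)=\text{const}+\hat a(\tau), \tag{6}
$$
where
$$
a(\xi)=\frac\nu2|\xi|^{-1-\nu}\sum_{1\le m\le\min(|\xi|,M)}m^\nu p_m .
$$
The point is that $a(\xi)$ is a negative multiple of $|\xi|^{-1-\nu}$ for $|\xi|\ge M$. Define $b=-a$ there, and $b=1+\sup|a|$ on $(-M,M)$. Then $a+b$ is positive on $(-M,M)$ and zero elsewhere, and for some $c_1>0$
$$
b(\xi)\ge c_1(1+|\xi|)^{-1-\nu}. \tag{7}
$$

*Step 2: a compensating covariance.* The density of $X_0=U+2\zeta$ dominates a positive multiple of the standard normal density. Hence $\mathbb E[\zeta\varphi(\zeta)]$ is finite. It is positive, because $\varphi$ is nondecreasing and, by (3), not constant.

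Choose $\beta\in(0,\frac14)$ so small that the density of $X_0$ is at least $2\beta$ times that of $\zeta$ and
$$
\vartheta:=\beta\,\mathbb E[\zeta\varphi(\zeta)]<d .
$$
Choose $\delta\in(0,\frac14)$ so small that $\delta\hat b(0)\le\vartheta/2$ and that $\delta$ times the density of $A_0$ is at most $\beta$ times that of $\zeta$. Then there is a random variable $A'$ with
$$
\operatorname{law}(X_0)=\beta\operatorname{law}(\zeta)+\delta\operatorname{law}(A_0)+(1-\beta-\delta)\operatorname{law}(A'). \tag{8}
$$

Define $\omega>0$ by $(d-\vartheta/2)\omega^2=\delta\int\xi^2(a+b)\,d\xi$. With this choice the smooth even function
$$
e(\tau)=\Bigl(d-\frac\vartheta2\Bigr)(\cos\omega\tau-1)+\delta\int(a+b)(\xi)\,(1-\cos\xi\tau)\,d\xi
$$
vanishes to fourth order at $0$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $e_T(\tau)=\chi(\tau/T)e(\tau)$. This function and its fourth derivative are bounded uniformly for $T\le1$ and are supported in $[-2T,2T]$. Therefore
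$$
|\hat e_T(\xi)|\le \frac{CT}{1+\xi^4}.
$$
By (7) and $\nu\le3$, we can fix $T\le\min(1,1/\omega)$ so that $|\hat e_T|/(2\pi)\le\delta b/2$. Now put
$$
K(\tau)=\frac1\vartheta\Bigl(\delta\hat b(\tau)+e_T(\tau)+\frac\vartheta2-\delta\hat b(0)\Bigr).
$$
This is the Fourier transform of an even positive measure that dominates $\frac{\delta}{2\vartheta}b(\xi)\,d\xi$. Moreover $K(0)=\frac12$, and
$$
\vartheta\Bigl(\tfrac12\cos\omega\tau+K(\tau)\Bigr)+\delta\hat a(\tau)=d\cos\omega\tau+\text{const}\qquad(|\tau|\le T). \tag{9}
$$

Let $t_j=jT/n$ for $j=1,\dots,n$. Choose $w_j\in\mathbb R^n$ with $w_i^Tw_j=K(t_i-t_j)$, and form the unit vectors
$$
v_j=\Bigl(\tfrac1{\sqrt2}\cos\omega t_j,\ \tfrac1{\sqrt2}\sin\omega t_j,\ w_j\Bigr)\in\mathbb R^{n+2}.
$$
The functions $e^{i\xi t_j}$ are orthogonal on $|\xi|\le\pi n/T$. So (7) gives, for all $s\in\mathbb R^n$,
$$
\Bigl|\sum_js_jv_j\Bigr|^2\ge\frac\delta{2\vartheta}\int_{-\pi n/T}^{\pi n/T}b(\xi)\Bigl|\sum_js_je^{i\xi t_j}\Bigr|^2d\xi\ge c_2n^{-\nu}|s|^2 . \tag{10}
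$$

*Step 3: the market and its dual solutions.* Let $\Xi$ be a standard normal vector in $\mathbb R^{n+2}$. Let $\iota$ take the values $1,2,3$ with probabilities $\beta,\delta,1-\beta-\delta$. Take $\iota$, $\Xi$, $(A_t)$ and $A'$ independent, and set
$$
X_j=\begin{cases}v_j^T\Xi,&\iota=1,\\ A_{t_j},&\iota=2,\\ A',&\iota=3,\end{cases}\qquad\qquad Y_j=\varphi(X_j).
$$
By (8) each $X_j$ has the law of $X_0$. Hence $Y_j\in\mathcal Q$ and $\mathbb E[Y_jX_j]=D(X_j)=d$.

For a unit vector $v'$ and any vector $v$, Gaussian regression gives
$$
\beta\,\mathbb E\bigl[\varphi(v'^T\Xi)\,v^T\Xi\bigr]=\vartheta\,v'^Tv . \tag{11}
$$
By (6), (9) and (11), the difference $\mathbb E[Y_iX_j]-d\cos\omega(t_i-t_j)$ does not depend on $i$ and $j$. It vanishes for $i=j$. Thus
$$
\mathbb E[Y_iX_j]=d\cos\omega(t_i-t_j).
$$

Define the returns
$$
r_j=\tan\omega t_j+\frac{X_j}{\cos\omega t_j}.
$$
Since $0<\omega t_j\le1$, we have $\mu_j=\tan\omega t_j$ and $D(r_j)=d/\cos\omega t_j\le2d$. Also
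$$
\mathbb E[Y_ir_j]=d\cos\omega t_i+d\,\mu_j\sin\omega t_i .
$$
It follows that $Y_i$ and $z=(-\mu_i,D(r_i))$ satisfy (1) with $\lambda=(d\sin\omega t_i,1)$. Theorem 1 gives i).

*Step 4: the duality gap.* For admissible $x$ put $v(x)=\sum_jx_jv_j/\cos\omega t_j$. On the event $\iota=1$ we have $r(x)-\mathbb E\,r(x)=v(x)^T\Xi$. The first coordinate of $v=v(x)$ is $1/\sqrt2$, so $|v|\ge1/\sqrt2$.

Let $Y'$ equal $\varphi(v^T\Xi/|v|)$ when $\iota=1$, and $Y_i$ otherwise. It has the law of $Y_i$, so $Y'\in\mathcal Q$. If $\mathbb E\,r(x)\ge\mu_i$, then (2) and (11) yield
$$
\begin{aligned}
D(r(x))-D(r_i)&\ge D(r(x))-\mathbb E[Y_i\,r(x)]\ge\mathbb E[(Y'-Y_i)\,r(x)]\\
&=\vartheta\bigl(|v|-v_i^Tv\bigr)\ge\frac{\vartheta}{2\sqrt2}\Bigl|\frac v{|v|}-v_i\Bigr|^2 .
\end{aligned} \tag{12}
$$
So the gap is bounded below by the defect in the Schwarz inequality.

If $x$ is an affine combination of $k\le n/2$ given funds, then $v/|v|$ lies in a fixed linear subspace $W$ of dimension at most $k$. By (10), all $n$ squared singular values of the matrix $(v_1,\dots,v_n)$ are at least $c_2n^{-\nu}$. Hence
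$$
\sum_j\operatorname{dist}(v_j,W)^2\ge(n-k)\,c_2n^{-\nu}.
$$
Some $i$ therefore has $\operatorname{dist}(v_i,W)^2\ge c_2n^{-\nu}/2$. Together with (12) and $D(r_i)\le2d$ this proves ii). In particular $N_D(\varepsilon)>n/2$ whenever $\varepsilon<cn^{-\nu}$, which gives the last assertion. ∎

**Remark:** The returns in this market all belong to one location–scale family. They satisfy $D(r_j)=d\,(1+\mu_j^2)^{1/2}$, so they lie on a hyperbola of the Markowitz type. The failure of separation comes entirely from their dependence.

**Theorem 2**
*Let $D$ be a deviation measure that is not a multiple of $\sigma$. Then there are $\alpha>1/3$ and $c>0$ such that*
$$
N_D(\varepsilon)\ge c\,\varepsilon^{-\alpha},\qquad0<\varepsilon\le1 .
$$

**Proof:** Lemma 1 gives a marginal function that is not affine. By part iii) of Lemma 2 below, the order $3$ is active for it. The expression in (5) is a finite sum, continuous in $\nu$, so some $\nu<3$ is active too. Apply Proposition 1. ∎

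For continuous nondecreasing $\varphi$ we use the parametrization of Minty (1962) and define $\psi_\varphi:\mathbb R\to\mathbb R$ by
$$
\psi_\varphi(x+\varphi(x))=x-\varphi(x).
$$
This function is $1$-Lipschitz. A mollification of a nondecreasing $\varphi$ is a function $\tilde\varphi=\mathbb E\,\varphi(\cdot+V)$, where $V$ has a smooth density with compact support.

**Lemma 2**
*Let $\varphi$ be nondecreasing, and suppose that $\nu\in(2,3]$ is not active for $\varphi$.*

*i) For each mollification $\tilde\varphi$ and each smooth periodic $f$ one has $\|\psi_{\tilde\varphi}\circ f\|_\nu\le\|f\|_\nu$.*

*ii) If $\varphi$ is Lipschitz, then $\|\psi_\varphi\circ f\|_\nu\le\|f\|_\nu$ for every square integrable periodic $f$.*

*iii) If $\nu=3$, then $\varphi$ is affine.*

**Proof:** i) For trigonometric polynomials $h$ we have
$$
\langle h,\tilde\varphi\circ h\rangle_\nu=\mathbb E\langle h+V,\varphi\circ(h+V)\rangle_\nu\ge0,
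$$
and the inequality extends to smooth $h$. The map $x\mapsto x+\tilde\varphi(x)$ is a diffeomorphism of $\mathbb R$. So $f=h+\tilde\varphi\circ h$ for some smooth $h$, and
$$
\|f\|_\nu^2-\|\psi_{\tilde\varphi}\circ f\|_\nu^2=4\langle h,\tilde\varphi\circ h\rangle_\nu\ge0 .
$$

ii) As the support of $V$ shrinks to $0$, we have $\tilde\varphi\to\varphi$ and $\psi_{\tilde\varphi}\to\psi_\varphi$ uniformly. Apply i) to the Fourier partial sums of $f$, and use the lower semicontinuity of $\|\cdot\|_\nu$ under $L^2$ convergence.

iii) We use a scaling argument of the kind familiar for composition operators (cf. Dahlberg (1979)). If $\varphi$ is not affine, neither is some mollification $\tilde\varphi$, nor $\psi=\psi_{\tilde\varphi}$. With $H_N=\sum_{m\le N}1/m$ put
$$
f(t)=\frac A{H_N}\sum_{m=1}^N\frac{\sin mt}{m^2},\qquad\text{so that}\qquad\|f\|_3^2=\frac{A^2}{2H_N}.
$$
For fixed $N$ and $A\to\infty$ we have $A^{-1}(\psi\circ f)'(t/A)\to\psi'(t)$. Formula (4), a change of variables and Fatou's lemma give
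$$
\liminf_{A\to\infty}A^{-2}\|\psi\circ f\|_3^2\ge C_3\iint_{\mathbb R^2}\frac{|\psi'(s)-\psi'(t)|^2}{(s-t)^2}\,ds\,dt>0 .
$$
The integral does not depend on $N$. For large $N$ this contradicts i). ∎

## 5. Upper bounds and the exact exponent

Put $\Pi(x)=(\sum_ix_i,\ \mu^Tx)$ and $R(x)=r(x)-\mathbb E\,r(x)$. To find $k$ separating funds it suffices to find a linear subspace $W\subset\mathbb R^n$ of dimension at most $k$ such that
$$
\text{each }x\text{ has an }x'\in W\text{ with }\Pi(x')=\Pi(x)\text{ and }D(r(x'))\le(1+\varepsilon)D(r(x)). \tag{13}
$$
Indeed, an affine basis of the admissible points of $W$ then serves as the funds.

We first record the consequence of polygonal approximation.

**Proposition 2**
*If $D(-X)\le C\,D(X)$ for all $X$, then $N_D(\varepsilon)=O(\varepsilon^{-1/2})$.*

**Proof:** The space $\mathbb R^n/(\ker\Pi+\ker R)$ has dimension at most two. The image of $\{x:D(r(x))\le1\}$ in it is a convex body $B$ with $-B\subset CB$. In dimension two, John's theorem applied to $B\cap(-B)$ gives coordinates in which $B$ lies between the centred discs of radii $1$ and $\sqrt2\,C$. Hence there is a polygon $B'$ with $O(\varepsilon^{-1/2})$ vertices and $B'\subset B\subset(1+\varepsilon)B'$ (cf. Dudley (1974)). In lower dimension take $B'=B$.

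For each vertex choose a preimage $x$ with $D(r(x))\le1$. Add at most two vectors of $\ker R$ whose images span $\Pi(\ker R)$. By sublinearity, the span of all these vectors satisfies (13). ∎

Now let $u\in C^1(\mathbb R)$ satisfy
$$
u(0)=u'(0)=0,\qquad0<c_-\le\frac{u'(s)-u'(t)}{s-t}\le c_+<\infty\quad(s\ne t). \tag{14}
$$
The Orlicz deviation
$$
D_u(X)=\inf\Bigl\{\lambda>0:\ \mathbb E\,u\Bigl(\frac{X-\mathbb EX}\lambda\Bigr)\le1\Bigr\}
$$
is a deviation measure on $L^2$, lying between two positive multiples of $\sigma$. For these measures Proposition 1 has a converse.

**Proposition 3**
*Let $u$ satisfy (14), and suppose that $\nu\in(2,3)$ is not active for $u'$. Then for each $k\ge2$ every market has $2k+3$ funds that are $\varepsilon$-separating for $D_u$ with $\varepsilon=Ck^{-\nu}\log^2k$. The constant $C$ depends only on $c_-$, $c_+$ and $\nu$.*

**Proof:** *Step 1: the curve of optimal returns.* Let $H=R(\ker\Pi)$, and let $P$ be the orthogonal projection of $L^2$ onto $H$. Choose a complement $L$ of $\ker\Pi$ in $\mathbb R^n$ with $R(L)\perp H$. One is obtained by correcting the basis vectors of any complement by elements of $\ker\Pi$. Since $\dim L\le2$, there are orthonormal $e_1,e_2\in H^\perp$ whose span contains $R(L)$. For $w\in\mathbb R^2$ put
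$$
J(w)=\min\{\mathbb E\,u(X):\ X\in w_1e_1+w_2e_2+H\}.
$$
This function is convex and lies between $c_-|w|^2/2$ and $c_+|w|^2/2$.

At the minimizer $X$, the dual variable $Y=u'(X)$ is orthogonal to $H$, and
$$
\mathbb E\,u(X+\Delta)\le\mathbb E\,u(X)+\mathbb E[Y\Delta]+\frac{c_+}2\mathbb E\Delta^2\qquad(\Delta\in L^2). \tag{15}
$$
Together with convexity, this shows that $J$ has a $c_+$-Lipschitz gradient.

Write the curve $J=1$ as $w(t)=\varrho(t)(\cos t,\sin t)$. Along it $w^T\nabla J(w)\ge1$, and the implicit function theorem gives
$$
\varrho'=-\varrho\,\frac{(-w_2,w_1)\,\nabla J(w)}{w^T\nabla J(w)} .
$$
So $w'$ is bounded and Lipschitz, with constants independent of the market.

For a periodic $L^2$-valued function $Z$ write $[Z]^2=\sum_m|m|^\nu\,\mathbb E|Z_m|^2$. Then $\ell_t=w_1(t)e_1+w_2(t)e_2$ satisfies $[\ell]\le C$. Let $X_t\in\ell_t+H$ be the minimizer belonging to $w(t)$, and let $Y_t=u'(X_t)$.

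*Step 2: regularity.* Put $\psi=\psi_{u'}$ and $Z_t=X_t+Y_t$, so that $\psi(Z_t)=X_t-Y_t$. The optimality conditions $PY_t=0$ and $(I-P)X_t=\ell_t$ give
$$
Z_t=2\ell_t+(2P-I)\,\psi(Z_t),\qquad X_t=\ell_t+PZ_t .
$$
The operator $2P-I$ is an isometry. By (14), $\psi(0)=0$ and $\psi$ has a Lipschitz constant $\theta<1$ depending only on $c_\pm$. Consider the splitting iteration (cf. Lions and Mercier (1979))
$$
Z^0_t=0,\qquad Z_t^{i+1}=2\ell_t+(2P-I)\,\psi(Z^i_t).
$$
It satisfies $\|Z^i_t-Z_t\|_{L^2}\le C\theta^i$ for all $t$. Applying Lemma 2 ii) to each sample path and taking expectations gives $[\psi(Z^i)]\le[Z^i]$. Hence $[Z^i]\le2i[\ell]$.

Take $i$ to be a suitable multiple of $\log k$, rounded up, and put $f(t)=PZ^i_t$. This is a continuous function with values in $H$, and
$$
\|\ell_t+f(t)-X_t\|_{L^2}\le Ck^{-\nu/2},\qquad[f]\le C\log k . \tag{16}
$$

*Step 3: the funds.* We use an adaptive partition in the manner of Birman and Solomyak (1967). By (4), the atomless measure
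$$
\mathfrak m(I)=\int_I\int_{\mathbb R}\frac{\|f'(s)-f'(t)\|_{L^2}^2}{|s-t|^{\nu-1}}\,ds\,dt
$$
on $[-\pi,\pi]$ has mass at most $C\log^2k$. Divide $[-\pi,\pi]$ into at most $2k$ intervals with $|I|\le2\pi/k$ and $\mathfrak m(I)\le Ck^{-1}\log^2k$. Let $\bar f$ be the piecewise linear interpolant of $f$. On each $I$ its derivative is the mean of $f'$, so
$$
\sup_I\|f-\bar f\|_{L^2}^2\le|I|\int_I\|f'-\bar f'\|_{L^2}^2
=\frac12\iint_{I\times I}\|f'(s)-f'(t)\|_{L^2}^2\,ds\,dt\le|I|^{\nu-1}\mathfrak m(I).
$$
With (16), the difference $\Delta=\ell_t+\bar f(t)-X_t\in H$ satisfies $\mathbb E\Delta^2\le Ck^{-\nu}\log^2k$. The linear term in (15) vanishes, and therefore
$$
\mathbb E\,u(\ell_t+\bar f(t))\le1+\varepsilon,\qquad\varepsilon=Ck^{-\nu}\log^2k . \tag{17}
$$

Let $W$ be spanned by $L$ and by preimages in $\ker\Pi$ of the values of $f$ at the partition points. Its dimension is at most $2k+3$.

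Given $x$, let $x_L$ be its component in $L$, and write $R(x_L)=s\ell_t$ with $s\ge0$. Then $R(x)\in s\ell_t+H$, so $D_u(r(x))\ge s$ by the definition of $w(t)$. There is $x'\in W$ with $\Pi(x')=\Pi(x)$ and $R(x')=s(\ell_t+\bar f(t))$. By (17), convexity and $u(0)=0$, we have $D_u(r(x'))\le(1+\varepsilon)s$. This is (13). ∎

**Remark:** For $D=\sigma$ the space $W=L$ satisfies (13) with $\varepsilon=0$. This is the two fund theorem.

**Theorem 3**
*Let $u$ satisfy (14) and not be quadratic. Then $2\le\nu(u')<3$, and*
$$
N_{D_u}(\varepsilon)=\varepsilon^{-1/\nu(u')+o(1)}\qquad(\varepsilon\to0).
$$

**Proof:** As in the proof of Theorem 2, some order below $3$ is active for $u'$.

Take $X_0=2\zeta$ and $d=D_u(X_0)$. For centred $X$ with $D_u(X)\le1$, convexity gives
$$
\mathbb E\bigl[u'(X_0/d)\,(X-X_0/d)\bigr]\le\mathbb E\,u(X)-1\le0 .
$$
Hence a positive multiple of $u'(\cdot/d)-\mathbb E\,u'(X_0/d)$ is a marginal function of $D_u$. It has the same active orders as $u'$.

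Proposition 1, applied to active orders approaching $\nu(u')$, gives the lower estimate. If $\nu(u')>2$, the upper estimate follows from Proposition 3 applied to orders just below $\nu(u')$. If $\nu(u')=2$, it follows from Proposition 2. ∎

## 6. Variance and semivariance

We now compute the exponent for combinations of the variance with the semivariance of Markowitz (1959). Write $s_\pm=\max(\pm s,0)$.

**Theorem 4**
*Let $\gamma>0$ and $D(X)^2=\operatorname{Var}X+\gamma\,\mathbb E(X-\mathbb EX)_-^2$ on $L^2$. Then*
$$
N_D(\varepsilon)=\varepsilon^{-1/\nu_\gamma+o(1)},\qquad\nu_\gamma=3-\frac2\pi\arcsin\frac\gamma{\gamma+2}.
$$

For example, $\gamma=2$ gives the exponent $3/8$.

**Proof:** Put $\kappa=1+\gamma$. Then $D=D_u$ with $u(s)=s_+^2+\kappa s_-^2$, and $u'=2\varphi$ with $\varphi(s)=s_+-\kappa s_-$. For $2<\nu<3$ let
$$
c_\nu=\cos\frac{\pi(3-\nu)}2 .
$$
The inequality $\nu\le\nu_\gamma$ is equivalent to $(1+\kappa)c_\nu\le2\sqrt\kappa$.

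Suppose that it holds. For every trigonometric polynomial $h$, Lemma 3 i) below gives
$$
\langle h,\varphi\circ h\rangle_\nu=\|h_+\|_\nu^2+\kappa\|h_-\|_\nu^2-(1+\kappa)\langle h_+,h_-\rangle_\nu\ge\bigl(\|h_+\|_\nu-\sqrt\kappa\,\|h_-\|_\nu\bigr)^2 .
$$
So $\nu$ is not active.

If $\nu>\nu_\gamma$, take $f,g$ as in Lemma 3 ii) with $\langle f,g\rangle_\nu>2\sqrt\kappa/(1+\kappa)$. The smooth function $h=\sqrt\kappa\,f-g$ has $\varphi\circ h=\sqrt\kappa\,f-\kappa g$, and
$$
\langle h,\varphi\circ h\rangle_\nu=2\kappa-\sqrt\kappa\,(1+\kappa)\langle f,g\rangle_\nu<0 .
$$
So $\nu$ is active. Hence $\nu(u')=\nu_\gamma$, and Theorem 3 applies. ∎

It remains to prove a strengthened Schwarz inequality, with its optimal constant.

**Lemma 3**
*Let $2<\nu<3$.*

*i) Every real trigonometric polynomial $h$ satisfies $\langle h_+,h_-\rangle_\nu\le c_\nu\|h_+\|_\nu\|h_-\|_\nu<\infty$.*

*ii) There are smooth periodic functions $f,g\ge0$ with $fg=0$ and $\|f\|_\nu=\|g\|_\nu=1$ for which $\langle f,g\rangle_\nu$ is arbitrarily close to $c_\nu$.*

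**Proof:** For real $v,w\in C_c^\infty(\mathbb R)$ put
$$
(v,w)=\frac1{2\pi}\int|\xi|^\nu\,\hat v\,\overline{\hat w}\,d\xi .
$$
Let $a=(\nu+1)/2$, and note that $c_\nu=-\sin(\pi\nu/2)=\cos\pi a$. If $v$ and $w$ have disjoint supports, the formula for the Fourier transform of $|\xi|^\nu$ gives (cf. Musina and Nazarov (2017), Theorem 2)
$$
(v,w)=\frac{c_\nu\Gamma(1+\nu)}\pi\iint\frac{v(x)w(y)}{|x-y|^{1+\nu}}\,dx\,dy . \tag{18}
$$
For the $2\pi$-periodizations $v^\circ,w^\circ$ of any $v,w\in C_c^\infty(\mathbb R)$, Poisson summation gives
$$
2\pi\langle v^\circ,w^\circ\rangle_\nu=\sum_{l\in\mathbb Z}\bigl(v,\,w(\cdot+2\pi l)\bigr). \tag{19}
$$

*Step 1: the half-line.* Let $v\in C_c^\infty(0,\infty)$, put $\check v(x)=v(-x)$, and let $M(\eta)=\int v(x)x^{-a-i\eta}dx$. For $s=a+i\eta$ we have
$$
\int_0^\infty\hat v(\pm\xi)\,\xi^{s-1}d\xi=\Gamma(s)\,e^{\mp i\pi s/2}M(\eta).
$$
To see this, insert $e^{-\epsilon\xi}$, exchange the integrals and let $\epsilon\to0$. Plancherel's theorem for the Mellin transform now yields
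$$
(v,v)=\frac1{2\pi^2}\int|\Gamma(a+i\eta)|^2\cosh(\pi\eta)\,|M|^2d\eta,\qquad
(v,\check v)=\frac{c_\nu}{2\pi^2}\int|\Gamma(a+i\eta)|^2\,|M|^2d\eta , \tag{20}
$$
as well as $\int|M|^2d\eta=2\pi\int v^2x^{-\nu}dx$. By the product formulas for $\Gamma$ and $\cosh$,
$$
\frac{|\Gamma(a+i\eta)|^2\cosh\pi\eta}{\Gamma(a)^2}=\prod_{j\ge0}\frac{1+\eta^2/(j+\frac12)^2}{1+\eta^2/(j+a)^2}\ge1 .
$$
We obtain the Hardy inequality
$$
(v,v)\ge\frac{\Gamma(a)^2}\pi\int_0^\infty v^2x^{-\nu}dx . \tag{21}
$$
For orders below $2$ this constant appears in Bogdan and Dyda (2011).

*Step 2: proof of ii).* Take $v(x)=x^{a-1}\chi(\epsilon\log x)$ with a nonzero $\chi\in C_c^\infty(\mathbb R)$, $\chi\ge0$. Then $M(\eta)=\epsilon^{-1}\hat\chi(\eta/\epsilon)$. The weights in (20) are continuous and grow at most polynomially. So $(v,\check v)/(v,v)\to c_\nu$ as $\epsilon\to0$.

Fix a small $\epsilon$, replace $v$ by $v(A\,\cdot)$ with $A$ large, and take $f=v^\circ$ and $g=\check v^\circ$. These functions have disjoint supports and equal norms. In (19) the terms with $l=0$ are multiplied by $A^{\nu-1}$, while the sum of the others tends to zero by (18). After normalization this proves ii).

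*Step 3: bounded intervals.* We transfer (21) by a Möbius map, as Loss and Sloane (2010) do for lower orders. Let $v\in C_c^\infty(x_0,x_1)$. Put
$$
T(s)=\frac{x_0+x_1s}{1+s},\qquad w(s)=T'(s)^{(1-\nu)/2}\,v(T(s))\quad(s>0).
$$
We claim that $(w,w)=(v,v)$. For $-1<\nu<0$ the form is a constant multiple of $\iint v(x)v(y)|x-y|^{-1-\nu}dx\,dy$, and the claim follows from
$$
(T(s)-T(s'))^2=T'(s)T'(s')(s-s')^2 .
$$
Both sides of the claim are real analytic in $\nu>-1$, so it holds in our range as well. Applying (21) to $w$ gives
$$
(v,v)\ge\frac{\Gamma(a)^2}\pi\int v^2\rho^{-\nu}dx,\qquad\frac1{\rho(x)}=\frac1{x-x_0}+\frac1{x_1-x}. \tag{22}
$$

*Step 4: proof of i).* We may assume that $h$ changes sign. Its zeros divide $\mathbb R$ into a periodic family of intervals $I_j$. Each piece $|h|\,1_{I_j}$ is continuous and piecewise smooth, so its Fourier transform is $O(\xi^{-2})$. Since $\nu<3$, the norms of $h_\pm$ are finite.

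Contract each piece slightly towards the midpoint of its interval and mollify it. The Fourier transforms converge pointwise and remain uniformly $O(\xi^{-2})$. By dominated convergence, it therefore suffices to consider periodic functions
$$
f=\sum_{j\in J_+}v_j,\qquad g=\sum_{j\in J_-}v_j,\qquad0\le v_j\in C_c^\infty(I_j),
$$
where $J_+$ and $J_-$ partition the index set. Below, $\sum'$ runs over the intervals of one period.

By (18), $(v_j,v_l)\ge0$ for $j\ne l$. So (19) gives
$$
2\pi\bigl(\|f\|_\nu^2+\|g\|_\nu^2\bigr)\ge{\sum_j}'(v_j,v_j),\qquad
4\pi\langle f,g\rangle_\nu\le{\sum_j}'\sum_{l\ne j}(v_j,v_l). \tag{23}
$$

We estimate the last sum by the Schur test. Define $\rho$ on each interval as in (22). Let $x\in I_j=(x_0,x_1)$, and let $y$ lie in another interval. Then $\rho(y)\le\operatorname{dist}(y,I_j)$. The beta integral and $a>1$ give
$$
\int_{\mathbb R\setminus I_j}\frac{\rho(y)^{a-1}}{|x-y|^{1+\nu}}\,dy
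\le\frac{\Gamma(a)^2}{\Gamma(1+\nu)}\bigl((x-x_0)^{-a}+(x_1-x)^{-a}\bigr)
\le\frac{\Gamma(a)^2}{\Gamma(1+\nu)}\,\rho(x)^{-a}. \tag{24}
$$
In (18) use
$$
2v_j(x)v_l(y)\le v_j(x)^2\Bigl(\frac{\rho(y)}{\rho(x)}\Bigr)^{a-1}+v_l(y)^2\Bigl(\frac{\rho(x)}{\rho(y)}\Bigr)^{a-1}.
$$
By periodicity, the two terms contribute equally to the double sum. Since $2a-1=\nu$, (24) and (22) yield
$$
{\sum_j}'\sum_{l\ne j}(v_j,v_l)\le c_\nu\frac{\Gamma(a)^2}\pi{\sum_j}'\int v_j^2\rho^{-\nu}dx\le c_\nu{\sum_j}'(v_j,v_j).
$$
With (23) we get $2\langle f,g\rangle_\nu\le c_\nu(\|f\|_\nu^2+\|g\|_\nu^2)$. Replace $f,g$ by $tf,g/t$ and minimize over $t>0$. ∎

We can now list all possible exponents.

**Theorem 5**
*Let $D$ range over the deviation measures that satisfy $D(-X)\le C\,D(X)$ for some constant $C$ depending on $D$. Then the set of fund exponents is*
$$
\{0\}\cup\Bigl(\frac13,\frac12\Bigr].
$$
*The exponent is $0$ exactly when $D$ is a multiple of the standard deviation.*

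**Proof:** Multiples of $\sigma$ need at most two funds. By Theorem 2 and Proposition 2, all other exponents lie in $(1/3,1/2]$. As $\gamma$ runs through $(0,\infty)$, the number $\nu_\gamma$ runs through $(2,3)$. So Theorem 4 supplies every exponent in $(1/3,1/2)$.

Finally, the mean absolute deviation $\mathbb E|X-\mathbb EX|$ has the marginal function $\operatorname{sign}$, with $X_0=2\zeta$. For $h(t)=\sin^3t=(3\sin t-\sin3t)/4$ we find
$$
\langle h,\operatorname{sign}h\rangle_\nu=\frac{3-3^{\nu-1}}{2\pi}<0\qquad(\nu>2).
$$
Every order in $(2,3]$ is therefore active, and Propositions 1 and 2 give the exponent $1/2$. ∎

## References

Birman, M.Sh. and Solomyak, M.Z. (1967) Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 331–355.

Black, F. (1972) Capital market equilibrium with restricted borrowing. *J. Business* 45, 444–455.

Bogdan, K. and Dyda, B. (2011) The best constant in a fractional Hardy inequality. *Math. Nachr.* 284, 629–638.

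Boţ, R.I., Lorenz, N. and Wanka, G. (2009) Optimality conditions for portfolio optimization problems with convex deviation measures as objective functions. *Taiwanese J. Math.* 13, 515–533.

Bourdaud, G. and Meyer, Y. (1991) Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 351–360.

Cass, D. and Stiglitz, J.E. (1970) The structure of investor preferences and asset returns, and separability in portfolio allocation. *J. Econ. Theory* 2, 122–160.

Dahlberg, B.E.J. (1979) A note on Sobolev spaces. *Proc. Sympos. Pure Math.* 35, Part 1, 183–185.

Dudley, R.M. (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Dybvig, P. and Liu, F. (2018) On investor preferences and mutual fund separation. *J. Econ. Theory* 174, 224–260.

Föllmer, H. and Schied, A. (2016) *Stochastic Finance*, 4th edition. De Gruyter, Berlin.

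Kakutani, S. (1939) Some characterizations of Euclidean space. *Japan. J. Math.* 16, 93–97.

Lions, P.-L. and Mercier, B. (1979) Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 964–979.

Loss, M. and Sloane, C. (2010) Hardy inequalities for fractional integrals on general domains. *J. Funct. Anal.* 259, 1369–1379.

Maier-Paape, S. and Zhu, Q.J. (2018) A general framework for portfolio theory. Part I: theory and various models. arXiv:1710.04579.

Markowitz, H. (1952) Portfolio selection. *J. Finance* 7, 77–91.

Markowitz, H. (1959) *Portfolio Selection: Efficient Diversification of Investments*. Wiley, New York.

Merton, R.C. (1972) An analytic derivation of the efficient portfolio frontier. *J. Financ. Quant. Anal.* 7, 1851–1872.

Minty, G.J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 341–346.

Musina, R. and Nazarov, A.I. (2017) A note on truncations in fractional Sobolev spaces. arXiv:1701.04425.

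Oswald, P. (1992) On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 57–66.

Page, C.H. (1956) Frequency conversion with positive nonlinear resistors. *J. Res. Nat. Bur. Standards* 56, 179–182.

Rockafellar, R.T., Uryasev, S. and Zabarankin, M. (2006a) Generalized deviations in risk analysis. *Finance Stoch.* 10, 51–74.

Rockafellar, R.T., Uryasev, S. and Zabarankin, M. (2006b) Master funds in portfolio analysis with general deviation measures. *J. Banking Finance* 30, 743–778.

Rockafellar, R.T., Uryasev, S. and Zabarankin, M. (2006c) Optimality conditions in portfolio analysis with general deviation measures. *Math. Program.* 108, 515–540.

Ross, S.A. (1978) Mutual fund separation in financial theory: the separating distributions. *J. Econ. Theory* 17, 254–286.

Schachermayer, W., Sîrbu, M. and Taflin, E. (2009) In which financial markets do mutual fund theorems hold true? *Finance Stoch.* 13, 49–77.

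Wanka, G. (1999) Multiobjective duality for the Markowitz portfolio optimization problem. *Control and Cybernetics* 28, 691–702.
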